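# A Short Proof That Low-Rank Tensors Can Be Fitted in Constant Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give an elementary proof of the theorem of Hayashi and Yoshida that the residual error of Tucker decomposition can be estimated from a random subtensor of constant size. The original proof uses the weak regularity lemma and graph limit theory. Ours samples one mode at a time, and needs only least squares, one variance computation, and the bounded differences inequality. It also gives a stronger result. For a tensor of fixed order with entries in $[-L,L]$ and target ranks at most $\rho$, sampling $O((\rho+\log(1/\delta))/\epsilon^2)$ indices per mode gives error $\epsilon L^2$ with probability $1-\delta$. The earlier sample size was exponential in $1/\epsilon$, and the earlier error bound depended on the optimal core tensors.

## 1 Introduction

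Tucker decomposition compresses an order-$K$ tensor into a small core tensor and $K$ factor matrices. The size of the core, called the *Tucker rank*, must be chosen in advance, so it is useful to know quickly how well a candidate rank fits the data. For $X\in\mathbb{R}^{N_1\times\cdots\times N_K}$ and positive integers $R_1,\ldots,R_K$, the fit is measured by the *normalized residual error*

$$
\ell(X):=\min_{G,\,U^{(1)},\ldots,U^{(K)}}\frac{\big\|X-[\![G;U^{(1)},\ldots,U^{(K)}]\!]\big\|_F^2}{N_1\cdots N_K}, \tag{1}
$$

where $G\in\mathbb{R}^{R_1\times\cdots\times R_K}$, $U^{(k)}\in\mathbb{R}^{N_k\times R_k}$, and

$$
[\![G;U^{(1)},\ldots,U^{(K)}]\!]_{i_1\cdots i_K}=\sum_{r_1,\ldots,r_K}G_{r_1\cdots r_K}\prod_{k=1}^K U^{(k)}_{i_kr_k}.
$$

Hayashi and Yoshida [6] proposed estimating $\ell(X)$ by Algorithm 1, whose cost is independent of $N_1,\ldots,N_K$.

---

**Algorithm 1** (Hayashi and Yoshida [6])

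**Input:** Query access to $X$, ranks $R_1,\ldots,R_K$, and a sample size $s$.

1. For each mode $k$, draw $S_k=(x^k_1,\ldots,x^k_s)$ uniformly from $\{1,\ldots,N_k\}$, with all $Ks$ draws independent.
2. Form $\tilde X\in\mathbb{R}^{s\times\cdots\times s}$ with $\tilde X_{i_1\cdots i_K}=X_{x^1_{i_1}\cdots x^K_{i_K}}$.
3. Output $\ell(\tilde X)$.

---

Their main theorem [6, Theorem 3.4] states that, for $\epsilon,\delta\in(0,1)$ and

$$
s=2^{\Theta(1/\epsilon^{2K-2})}+\Theta\Big(\log\frac1\delta\,\log\log\frac1\delta\Big), \tag{2}
$$

the following holds with probability at least $1-\delta$:

$$
|\ell(\tilde X)-\ell(X)|=O\big(\epsilon L^2(1+2MR)\big). \tag{3}
$$

Here $L=\|X\|_{\max}$, $R=\prod_kR_k$, and $M=\max\{\|G^*\|_{\max},\|\tilde G^*\|_{\max}\}$, where $G^*$ and $\tilde G^*$ are the cores of minimizers of (1) for $X$ and $\tilde X$ with orthonormal factor matrices.

The obstacle in proving (3) is that $X$ and $\tilde X$ have different sizes. The proof in [6] turns both into functions on $[0,1]^K$ and aligns them by a measure-preserving bijection. It compares them using the weak regularity lemma and a sampling theorem for the cut norm, and then returns to tensors by a variational argument.

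### 1.1 Our Contributions

We avoid this obstacle by sampling one mode at a time. Viewed along mode $k$, problem (1) asks for the subspace that best fits the slices of the tensor, among a certain family of subspaces of dimension at most $R_k$. Sampling mode $k$ does not change the family. It only replaces the second-moment matrix of the slices by an empirical average *of the same size*, and a variance computation compares the two. After $K$ such steps, we obtain

$$
|\ell(\tilde X)-\ell(X)|\le\frac{L^2}{\sqrt s}\left(\sum_{k=1}^K\sqrt{R_k}+\sqrt{\frac K2\ln\frac2\delta}\right) \tag{4}
$$

with probability at least $1-\delta$ (Theorem 3.3). The only result we quote is the bounded differences inequality, which [6] also uses. The individual estimates are standard for matrices, and we credit them in Section 4.

Corollary 3.4 derives the theorem of Hayashi and Yoshida from (4), already for $s$ of order $\epsilon^{-2}\ln(2/\delta)$. One point in their statement needs care, because its two sides scale differently when $X$ is multiplied by a constant. If the hidden constant in (3) may depend on the ranks, we obtain (3) for every $X$. If it may not, we obtain (3) for $L\ge1$, a normalization used implicitly in [6], and the scale-invariant bound $O(\epsilon LMR)$ for every $X$. Section 5 shows that, under this second reading, (3) can be false for small $L$.

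## 2 Preliminaries

**Tensors** We write $[n]=\{1,\ldots,n\}$. The order $K\ge2$ and the ranks $R_1,\ldots,R_K$ are the same for all tensors considered, and $\rho=\max_kR_k$. The norm $\|Y\|_F$ is the Euclidean norm of the entries of $Y$, with inner product $\langle\cdot,\cdot\rangle$, and $\|Y\|_{\max}$ is the largest absolute value of an entry. An orthogonal projection $P$ satisfies $\|P\|_F^2=\operatorname{rank}P$.

**Slices** Let $Y\in\mathbb{R}^{n_1\times\cdots\times n_K}$, fix a mode $k$, and put $d=\prod_{j\ne k}n_j$. For $i\in[n_k]$, the *normalized slice* $y_i\in\mathbb{R}^d$ lists the entries of $Y$ whose $k$th index is $i$, divided by $\sqrt d$. Thus $\|y_i\|\le\|Y\|_{\max}$. *Restricting mode $k$* to a sequence $(x_1,\ldots,x_s)$ gives the tensor whose normalized slices are $y_{x_1},\ldots,y_{x_s}$.

**Bounded differences** Let $f$ be a real function of $m$ independent random variables, and suppose that changing any one variable changes $f$ by at most $c$. McDiarmid's inequality [10] states that, with probability at least $1-\delta$,

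$$
|f-\mathbf{E}f|\le c\sqrt{\frac m2\ln\frac2\delta}. \tag{5}
$$

## 3 Correctness of Algorithm 1

We use two lemmas, proved in Appendices A and B. The first expresses (1) as a subspace fitting problem whose feasible set does not depend on the number of slices.

**Lemma 3.1.** *Fix a mode $k$ and the dimensions $n_j$ for $j\neq k$. There is a set $\mathcal P$ of orthogonal projections on $\mathbb{R}^d$, each of rank at most $R_k$, such that for every $n_k$ and every $Y\in\mathbb{R}^{n_1\times\cdots\times n_K}$,*

$$
\ell(Y)=\inf_{P\in\mathcal P}\frac1{n_k}\sum_{i\in[n_k]}\|y_i-Py_i\|^2 .
$$

The second bounds the bias caused by sampling a single mode.

**Lemma 3.2.** *Let $\|Y\|_{\max}\le L$, and let $\tilde Y$ be obtained by restricting mode $k$ of $Y$ to $s$ independent uniform indices. Then*

$$
0\le\ell(Y)-\mathbf{E}\,\ell(\tilde Y)\le L^2\sqrt{R_k/s}.
$$

Together they give the guarantee for Algorithm 1.

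**Theorem 3.3.** *Let $X\in\mathbb{R}^{N_1\times\cdots\times N_K}$ and $L=\|X\|_{\max}$. For every $s\ge1$ and $\delta\in(0,1)$, inequality (4) holds with probability at least $1-\delta$.*

*Proof.* Let $X^{(0)}=X$, and obtain $X^{(k)}$ from $X^{(k-1)}$ by restricting mode $k$ to $S_k$. Then $X^{(K)}=\tilde X$. The tensor $X^{(k-1)}$ has max norm at most $L$ and is independent of $S_k$, so Lemma 3.2 applies to it conditionally on $S_1,\ldots,S_{k-1}$. Taking expectations and summing over $k$, we obtain

$$
0\le\ell(X)-\mathbf{E}\,\ell(\tilde X)\le L^2\sum_{k\in[K]}\sqrt{R_k/s}. \tag{6}
$$

Now change one of the $Ks$ sampled indices, say $x^k_i$. This changes only the $i$th slice of $\tilde X$ in mode $k$. In the formula of Lemma 3.1 for $\ell(\tilde X)$, each of the $s$ summands lies in $[0,L^2]$. Hence the average changes by at most $L^2/s$ for every $P$, and so does its infimum. By (5) with $m=Ks$ and $c=L^2/s$, with probability at least $1-\delta$,

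$$
|\ell(\tilde X)-\mathbf{E}\,\ell(\tilde X)|\le L^2\sqrt{\frac{K}{2s}\ln\frac2\delta}.
$$

Combining this with (6) proves (4). $\square$

It remains to express the bound in the parameters of [6]. Unless stated otherwise, hidden constants depend only on $K$ and on the constants in the choice of $s$.

**Corollary 3.4** (The Hayashi–Yoshida theorem). *Let $\epsilon,\delta\in(0,1)$. Let $s$ be as in (2) or, more generally, let $s=\Omega(\epsilon^{-2}\ln(2/\delta))$. For every $X$, with probability at least $1-\delta$,*

$$
|\ell(\tilde X)-\ell(X)|=O\big(L^2(\epsilon+\sqrt{\rho/s})\big)=O\big(\epsilon L^2\sqrt\rho\big)=O(\epsilon LMR). \tag{7}
$$

*In particular, (3) holds for every $X$ with a constant depending on the ranks. It holds with a constant independent of the ranks whenever $L\ge1$ or $\rho\le\epsilon^2s$.*

*Proof.* Put $b=\ln(2/\delta)$. Since $K\ge2$, the choice (2) satisfies $s=\Omega(e^{c/\epsilon^2}+b\ln b)$ for some constant $c>0$. The inequality $e^u\ge u$ at $u=c/\epsilon^2-\ln b$ gives $e^{c/\epsilon^2}+b\ln b\ge cb/\epsilon^2$. Thus (2) implies $s=\Omega(b/\epsilon^2)$. The first two bounds in (7) now follow from (4) and $b\ge\ln2$.

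For the third, it suffices to show that $L\le M\sqrt R$, because then $L\sqrt\rho\le MR$. Let $X^*$ be the optimal approximation of $X$ with core $G^*$. Rescaling $X^*$ cannot improve it, so $\langle X-X^*,X^*\rangle=0$. Keeping one entry of $X$ of magnitude $L$ and setting the rest to zero is feasible in (1), so $\|X-X^*\|_F^2\le\|X\|_F^2-L^2$. Since the factor matrices are orthonormal,

$$
L^2\le\|X\|_F^2-\|X-X^*\|_F^2=\|X^*\|_F^2=\|G^*\|_F^2\le RM^2 .
$$

This proves (7). Finally, (3) follows from the first bound in (7) when $\rho\le\epsilon^2s$, from the second when the constant may depend on the ranks, and from the third when $L\ge1$. $\square$

## 4 Related Work

Algorithm 1 and its first analysis are due to Hayashi and Yoshida [6]. We know of no other proof of their theorem for general $K$. For matrices, Levi and Yoshida [7] estimate singular values from a random submatrix using a spectral decomposition together with graph limit theory. They note that the sampling techniques of [4] give similar results.

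The ingredients of our proof are well known for matrices. Frieze, Kannan, and Vempala [4] sample rows and then columns, controlling each step by the variance of a Gram matrix in Frobenius norm. Drineas, Kannan, and Mahoney [3] develop this method further. Shawe-Taylor *et al.* [11] study the residual of empirical kernel PCA, including its bias and its concentration by bounded differences (see also [9]). Lemma 3.2 and the concentration step adapt these arguments, which are the closest antecedents of ours. The principle that one sketch serves every constrained family of low-rank projections is that of projection-cost-preserving sketches, as in Cohen *et al.* [2].

Related tools have been used to compute tensor decompositions. Examples include sketching successive modes [12], projection-cost preservation [5, 8], and sampled Gram matrices of unfoldings [1]. Our contribution is the observation that, through Lemma 3.1, the matrix argument applies to the exact Tucker optimum in each mode in turn, and that this suffices to analyze Algorithm 1.

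## 5 Discussion

**The scale of $X$** The proof in [6] obtains cut-norm errors $\epsilon L$ and $\epsilon L^2$ and then uses $\epsilon L^2$ for both, which presupposes $L\ge1$. Some such condition is necessary if the constant in (3) is to be independent of the ranks.

To see this, take any $s$, and let $K=2$ and $R_1=R_2=s$. Let $X=LH$, where $H$ is a Hadamard matrix of order $N\ge2s$ and $L=1/(Ns^2)$. Every $s\times s$ matrix is fitted exactly, so $\ell(\tilde X)=0$. All singular values of $X$ equal $L\sqrt N$, so $\ell(X)=L^2(1-s/N)\ge L^2/2$. On the other hand, $M\le\max\{\|X\|_F,\|\tilde X\|_F\}=LN$, and hence $MR\le1$. Thus (3) would give $1/2=O(\epsilon)$, which fails for small $\epsilon$. The example also shows that Algorithm 1 needs $s>\rho$ in general to achieve error below $L^2/2$.

**Underestimation** The algorithm is unchanged, so we refer to [6] for experiments. Those experiments found that small samples tend to underestimate the residual error. Inequality (6) explains this for Algorithm 1: its expected output never exceeds $\ell(X)$.

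## References

[1] M. Che, Y. Wei, and H. Yan. Efficient algorithms for Tucker decomposition via approximate matrix multiplication. arXiv:2303.11612, 2023.

[2] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In *STOC*, 2015.

[3] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix. *SIAM Journal on Computing*, 36(1):158–183, 2006.

[4] A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51(6):1025–1041, 2004.

[5] C. Haselby, M. A. Iwen, D. Needell, E. Rebrova, and W. Swartworth. Fast and low-memory compressive sensing algorithms for low Tucker-rank tensor approximation from streamed measurements. arXiv:2308.13709, 2023.

[6] K. Hayashi and Y. Yoshida. Fitting low-rank tensors in constant time. In *NIPS*, 2017.

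[7] A. Levi and Y. Yoshida. Sublinear-time quadratic minimization via spectral decomposition of matrices. In *APPROX/RANDOM*, 2018.

[8] A. V. Mahankali, D. P. Woodruff, and Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. arXiv:2207.07417, 2022.

[9] A. Maurer and M. Pontil. $K$-dimensional coding schemes in Hilbert spaces. *IEEE Transactions on Information Theory*, 56(11), 2010.

[10] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[11] J. Shawe-Taylor, C. K. I. Williams, N. Cristianini, and J. Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Transactions on Information Theory*, 51(7):2510–2522, 2005.

[12] Z. Song, D. P. Woodruff, and P. Zhong. Relative error tensor low rank approximation. In *SODA*, 2019.

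## A Proof of Lemma 3.1

Fix $G$ and the factors $U^{(j)}$ for $j\ne k$, and define $B\in\mathbb{R}^{d\times R_k}$ by

$$
B_{(i_j)_{j\ne k},\,r_k}=\frac1{\sqrt d}\sum_{(r_j)_{j\ne k}}G_{r_1\cdots r_K}\prod_{j\ne k}U^{(j)}_{i_jr_j}.
$$

If $u_i\in\mathbb{R}^{R_k}$ is the $i$th row of $U^{(k)}$, then the $i$th normalized slice of $[\![G;U^{(1)},\ldots,U^{(K)}]\!]$ is $Bu_i$. The objective in (1) for $Y$ therefore equals

$$
\frac1{n_k}\sum_{i\in[n_k]}\|y_i-Bu_i\|^2 .
$$

Each $u_i$ can be chosen separately. The best choice gives $Bu_i=Py_i$, where $P$ is the orthogonal projection onto the column space of $B$, which has dimension at most $R_k$. Let $\mathcal P$ be the set of projections that arise as $G$ and the $U^{(j)}$, $j\ne k$, vary. This set depends on neither $Y$ nor $n_k$, and minimizing over it gives the claim. $\square$

## B Proof of Lemma 3.2

Let $y_1,\ldots,y_n$ be the normalized slices of $Y$ in mode $k$, and let $x_1,\ldots,x_s$ be the sampled indices. Put

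$$
C=\frac1n\sum_{i\in[n]}y_iy_i^\top,\qquad \tilde C=\frac1s\sum_{t\in[s]}y_{x_t}y_{x_t}^\top,\qquad \Delta=\tilde C-C.
$$

The matrix $\tilde C$ is an average of $s$ independent matrices, each with mean $C$ and Frobenius norm at most $L^2$. Hence $\mathbf{E}\Delta=0$ and

$$
\big(\mathbf{E}\|\Delta\|_F\big)^2\le\mathbf{E}\|\Delta\|_F^2=\frac{\mathbf{E}\|y_{x_1}\|^4-\|C\|_F^2}{s}\le\frac{L^4}{s}. \tag{8}
$$

Since $\|y-Py\|^2=\langle I-P,yy^\top\rangle$, Lemma 3.1 gives

$$
\ell(Y)=\inf_{P\in\mathcal P}\langle I-P,C\rangle,\qquad \ell(\tilde Y)=\inf_{P\in\mathcal P}\langle I-P,\tilde C\rangle,
$$

with the same set $\mathcal P$ in both formulas. For each $P\in\mathcal P$, we have $\mathbf{E}\,\ell(\tilde Y)\le\mathbf{E}\langle I-P,\tilde C\rangle=\langle I-P,C\rangle$. Thus $\mathbf{E}\,\ell(\tilde Y)\le\ell(Y)$.

In the other direction, the Cauchy–Schwarz inequality and $\|P\|_F\le\sqrt{R_k}$ give, for each $P\in\mathcal P$,

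$$
\langle I-P,\tilde C\rangle=\langle I-P,C\rangle+\operatorname{tr}\Delta-\langle P,\Delta\rangle\ge\ell(Y)+\operatorname{tr}\Delta-\sqrt{R_k}\,\|\Delta\|_F .
$$

Take the infimum over $P$ and then the expectation. By $\mathbf{E}\operatorname{tr}\Delta=0$ and (8), we obtain $\mathbf{E}\,\ell(\tilde Y)\ge\ell(Y)-L^2\sqrt{R_k/s}$. $\square$
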